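# A Short Proof of the Logarithmic Integrality Gap for Directed Steiner Tree Without Consecutive Steiner Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of Directed Steiner Tree (**DST**) consists of a directed graph with nonnegative edge costs, a root, and $k$ terminals. It asks for a minimum-cost subgraph containing a path from the root to each terminal. The remaining nodes are Steiner nodes, and an edge joining two of them is a Steiner edge.

The cut relaxation of **DST** has a polynomial integrality gap in general. Friggstad and Sun [2024] proved that the gap is $O(\log k)$ if no node is both the head of a Steiner edge and the tail of one. Their proof combines three stages of randomized rounding with a second-moment analysis.

We give a short deterministic proof under the same hypothesis. It yields the explicit bound $4H_k$, where $H_k$ is the $k$-th harmonic number, and it does not need the indegree constraints used in the earlier proof. Its only ingredients are truncated shortest-path distances, one greedy rule, and an averaging of the cut constraints.

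**2012 ACM Subject Classification** Theory of computation → Routing and network design problems

**Keywords and phrases** Directed Steiner Tree, Integrality Gap, Dual Fitting

## 1 Introduction

The input to the Directed Steiner Tree problem (**DST**) is a directed graph $G=(V,E)$ with costs $c_e\ge 0$, a root $r$, and a set $X\subseteq V-\{r\}$ of $k\geq 1$ terminals. A set $F\subseteq E$ is feasible if $(V,F)$ contains a path from $r$ to every terminal, and we seek a feasible set of least cost. We always assume that a feasible set exists and that $G$ has no loops. Nodes outside $X\cup\{r\}$ are **Steiner nodes**, and an edge between two of them is a **Steiner edge**.

For each fixed $\epsilon>0$ the problem has a polynomial-time $O(k^\epsilon)$-approximation [2]. The ratio $O(\log^2k/\log\log k)$ is attainable in quasi-polynomial time [7]. Recent preprints rule out a deterministic polynomial-time polylogarithmic approximation under complexity assumptions; see, for example, [1, 9]. We consider a class of instances on which the basic linear program is accurate to within a logarithmic factor.

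### 1.1 Linear Programming Relaxations and Previous Work

Write $\delta^{in}(S)$ for the set of edges with head in $S$ and tail outside $S$. The relaxation studied by Friggstad and Sun [6] is

$$
\begin{array}{lrcll}
\textbf{minimize}: & \sum_{e\in E}c_ex_e\\
\textbf{subject to}: & x(\delta^{in}(S)) &\ge& 1 & \forall\, S\subseteq V-\{r\},\ S\cap X\ne\emptyset\\
& x(\delta^{in}(\{v\})) &\le& 1 & \forall\, v\in V\\
& x&\ge&0.
\end{array}
\qquad(\textbf{DST-LP})
$$

We call the first two families the cut constraints and the indegree constraints, and we denote the optimum value by $OPT_{LP}$. The integrality gap is the ratio of the cheapest feasible cost to $OPT_{LP}$. It can be $\Omega(\sqrt k)$ [15] and even polynomial in $|V|$ [12].

**Special Cases**

An instance without Steiner edges is called quasi-bipartite. Hibi and Fujito [10] gave a logarithmic approximation for these instances, and more generally when paths of Steiner edges have bounded length. Their greedy algorithm buys trees that may be rooted at any terminal, and its guarantee is relative to the integer optimum.

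Friggstad, Könemann, and Shadravan [5] bounded the integrality gap of quasi-bipartite instances by $2H_k$, where $H_k=\sum_{i=1}^k1/i$. They grow dual moats at a uniform rate around representative terminals. They also asked about instances in which no node is both the head and the tail of a Steiner edge, and observed that a direct adaptation of their moats gives too small a dual solution there.

Friggstad and Sun [6] answered this question with an $O(\log k)$ bound. To our knowledge, theirs is the only previous proof. Each phase of their algorithm samples edges in three dependent stages. The last stage singles out special Steiner nodes, finds half a unit of flow for each representative terminal, and splits the flow into paths of four types. The probability of success is then bounded through conditional second moments.

**Layered Graphs**

In an $\ell$-layered instance the nodes form $\ell$ layers, beginning with $\{r\}$ and ending with $X$, and each edge advances by one layer. For $\ell=4$, an $O(\log k)$ gap follows from a reduction to Group Steiner Tree [4]. The examples of [12, 15] have $\ell=5$. Pashkovich, Pozzi, and Sanità [14] recently gave a simple route to a gap of $O(\ell\log k)$, for layered instances and a different relaxation with a variable for each path.

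### 1.2 Our Results

We give a new proof of the theorem of Friggstad and Sun [6, Theorem 1], in the following explicit form.

▶ **Theorem 1.** *Consider a feasible instance of **DST** with nonnegative costs in which no node is both the head of a Steiner edge and the tail of a Steiner edge. Then some feasible solution costs at most $4H_k\cdot OPT_{LP}$, so the integrality gap of* (**DST-LP**) *is $O(\log k)$.*

*Moreover, given rational costs and a rational $B>4\cdot OPT_{LP}$, a feasible solution of cost at most $H_k\cdot B$ can be found in deterministic polynomial time. Both statements remain true if the indegree constraints are removed from the LP.*

The order $\log k$ is best possible already for quasi-bipartite instances, which contain Set Cover (see [5]).

Our proof returns to the moats of [5] and repairs them. We fix their radius $\lambda$ in advance, so that the moat around a terminal $t$ is just the function $(\lambda-d(\cdot,t))^+$, where $d$ is the shortest-path distance. Many moats may cross one Steiner edge. Whenever they charge it more than three times its cost, we set the edge aside and raise the moat values at its tail to those at its head. After these repairs, the LP forces some other edge to be overcharged. That edge, together with the edges set aside at its head, is the start of a cheap tree. No sampling, flow decomposition, or preprocessing of the graph is needed.

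Several ingredients come from earlier work:

- The partial solutions and harmonic sum of Section 2, and the unrepaired moats, follow [5]. That paper credits Guha et al. [8] for a similar scheme.
- Buying trees of low cost per terminal follows Klein and Ravi [11] and Hibi and Fujito [10].
- Comparing a greedy algorithm with an LP in this way is dual fitting, as in Chvátal [3].
- Accepting an element when its gain exceeds a fixed multiple of its cost is also the rule of the cost-scaled greedy algorithm of Nikolakaki, Ene, and Terzi [13].

Our contribution is the repair of the moats and its analysis in Lemmas 4 and 6. The proof does not rely on any cited result.

## 2 Preliminaries

From now on the instance satisfies the hypothesis of Theorem 1. Let $T=X\cup\{r\}$. Write $c(F)=\sum_{e\in F}c_e$, $z^+=\max\{z,0\}$, and $H_0=0$. Let $d(u,v)$ be the least cost of a path from $u$ to $v$ in $G$, or $\infty$ if there is none.

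### 2.1 Partial Solutions and Their Representatives

A **partial solution** is a pair $(F,A)$ with $F\subseteq E$ and $A\subseteq X$ such that every terminal is reachable from $A\cup\{r\}$ in $(V,F)$. The terminals in $A$ are its **representatives**. For each $w\in T$, fix an **owner** $o(w)\in A\cup\{r\}$ that reaches $w$ in $(V,F)$, taking $o(w)=w$ for $w\in A\cup\{r\}$.

An **augmentation** is a pair $(F',J)$ with $F'\subseteq E$ and $\emptyset\ne J\subseteq A$ such that some $w\in T$ with $o(w)\notin J$ reaches all of $J$ in $(V,F')$.

▶ **Lemma 2.** *If $(F',J)$ is an augmentation of $(F,A)$, then $(F\cup F',A-J)$ is a partial solution.*

**Proof.** The node $o(w)$ lies in $(A-J)\cup\{r\}$. In $(V,F\cup F')$ it reaches $w$, hence all of $J$, and hence every terminal that was reachable from $J$. ◀

### 2.2 Measuring Progress

Progress is measured by the drop in $|A|$. Section 3 proves the following statement.

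▶ **Theorem 3.** *Under the hypothesis of Theorem 1, let $(F,A)$ be a partial solution with $A\neq\emptyset$, and let $\lambda>4\cdot OPT_{LP}/|A|$. Then there is an augmentation $(F',J)$ with $c(F')\le\lambda|J|$. For rational data it can be found in deterministic polynomial time.*

**Algorithm 1** Greedy algorithm for **DST**, given $B>4\cdot OPT_{LP}$.

```
F ← ∅,  A ← X
while A ≠ ∅ do
    Choose owners and apply Theorem 3 with λ = B/|A| to get (F', J).
    F ← F ∪ F',  A ← A − J
return F
```

**Proof of Theorem 1.** By Lemma 2, Algorithm 1 maintains a partial solution. It stops within $k$ iterations with $A=\emptyset$, so its output is feasible. An iteration costs at most
$$B\cdot\frac{|J|}{|A|}\le B\cdot\bigl(H_{|A|}-H_{|A|-|J|}\bigr),$$
and these bounds telescope to $B\cdot H_k$. This holds for every $B>4\cdot OPT_{LP}$, so the cheapest feasible solution costs at most $4H_k\cdot OPT_{LP}$. The LP constraints enter only in Lemma 5 below, which does not use the indegree constraints. ◀

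To run the algorithm, one may solve the LP and take $B=5\cdot OPT_{LP}$. If $OPT_{LP}=0$, the edges of cost zero already form a feasible solution.

## 3 The Augmentation Algorithm

We now prove Theorem 3. Fix the partial solution, its owners, and $\lambda$, and note that $\lambda>0$.

**Step 1 – Forming the moats**

For $t\in A$ and $v\in V$, let
$$p_t(v)=(\lambda-d(v,t))^+ .$$
By the triangle inequality,
$$p_t(v)\le p_t(u)+c_e\qquad\text{for every edge } e=(u,v).\tag{1}$$

If $d(w,t)<\lambda$ for some $w\in T$ and $t\in A-\{o(w)\}$, return a shortest path from $w$ to $t$ with $J=\{t\}$. This is an augmentation of the required cost. So we may assume that
$$p_t(w)=0\qquad\text{for all } w\in T\text{ and } t\in A-\{o(w)\}.\tag{2}$$

**Step 2 – Repairing the Steiner edges**

Each node $v$ keeps a set $Q_v$ of Steiner edges leaving $v$, initially empty. Let $N_v$ consist of $v$ and the heads of the edges in $Q_v$. In terms of the current sets, define
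$$\varphi_t(v)=\max_{z\in N_v}p_t(z),\qquad\quad \operatorname{load}(e)=\sum_{t\in A}\bigl(\varphi_t(v)-\varphi_t(u)\bigr)^+\quad\text{for } e=(u,v).$$
Thus $\varphi_t(v)\ge p_t(v)$, with equality if no Steiner edge leaves $v$. In particular, equality holds for all $v\in T$. Apply the following rule.

> While some Steiner edge $e=(u,v)$ has $\operatorname{load}(e)>3c_e$, add $e$ to $Q_u$.

▶ **Lemma 4.** *The loop stops after at most $|E|$ iterations, and then*
$$3\,c(Q_v)\le\sum_{t\in A}\bigl(\varphi_t(v)-p_t(v)\bigr)\qquad\text{for every node } v.\tag{3}$$

**Proof.** Both sides of (3) start at zero. Suppose $e=(u,v)$ is added to $Q_u$. By the hypothesis of Theorem 1, no Steiner edge leaves $v$, so $\varphi_t(v)=p_t(v)$ at all times. The addition therefore replaces each $\varphi_t(u)$ by $\max\{\varphi_t(u),\varphi_t(v)\}$, and changes no value at any other node.

At $u$, the left side of (3) grows by $3c_e$. The right side grows by exactly the load that $e$ had, which is larger. From then on $e$ has load zero, so it is never chosen again. ◀

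This is the only use of the hypothesis on Steiner edges. Below, $Q_v$, $N_v$, $\varphi_t$, and the loads have their final values.

**Step 3 – Selecting the augmentation**

Choose any edge $e=(u,v)$ with $\operatorname{load}(e)>4c_e$. Lemma 5 shows that there is one and that $u\in T$. Let
$$J=\{t\in A-\{o(u)\}:\varphi_t(v)>0\}.$$
Let $F'$ consist of $e$, the edges of $Q_v$, and a cheapest path from the set $N_v$ to $t$ for each $t\in J$. Return $(F',J)$.

### 3.1 Existence of an Overloaded Edge

▶ **Lemma 5.** *Some edge $e$ has $\operatorname{load}(e)>4c_e$, and every such edge has its tail in $T$.*

**Proof.** Let $x$ be an optimal LP solution and fix $t\in A$. We have $\varphi_t(t)=\lambda$, and $\varphi_t(r)=0$ by (2). So for $0\le\theta<\lambda$, the set $S_\theta=\{v:\varphi_t(v)>\theta\}$ contains $t$ but not $r$. An edge $(u,v)$ enters $S_\theta$ exactly when $\varphi_t(u)\le\theta<\varphi_t(v)$. The cut constraints give
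$$\lambda\le\int_0^\lambda x(\delta^{in}(S_\theta))\,d\theta=\sum_{e=(u,v)\in E}x_e\bigl(\varphi_t(v)-\varphi_t(u)\bigr)^+ .$$
Summing over $t\in A$ yields
$$\sum_{e\in E} x_e\operatorname{load}(e)\ \ge\ \lambda|A|\ >\ 4\sum_{e\in E}x_ec_e .$$
Hence some edge has $\operatorname{load}(e)>4c_e$.

Let $e=(u,v)$ be any such edge. If $v\in T$, then by (2) only $t=o(v)$ can contribute to its load. That contribution is at most $(p_t(v)-p_t(u))^+\le c_e$ by (1), a contradiction. So $v$ is a Steiner node. Since Step 2 has stopped, $e$ is not a Steiner edge, and therefore $u\in T$. ◀

### 3.2 Cost of the Augmentation

▶ **Lemma 6.** *The pair $(F',J)$ of Step 3 is an augmentation, and $c(F')\le\lambda|J|$.*

**Proof.** Let $e=(u,v)$ be the chosen edge, and put
$$s=o(u),\qquad q=c(Q_v),\qquad P=\sum_{t\in J}\varphi_t(v)=\sum_{t\in A-\{s\}}\varphi_t(v).$$
The representatives other than $s$ contribute at most $P$ in total to the sum in (3), and at most $P$ to $\operatorname{load}(e)$. If $s\in A$, then applying (1) to the edges of $Q_v$ and then to $e$ gives
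$$\varphi_s(v)\ \le\ p_s(v)+q\ \le\ \varphi_s(u)+c_e+q .$$
So $s$ contributes at most $q$ to the sum in (3), and at most $c_e+q$ to $\operatorname{load}(e)$. If $s=r$, neither sum has a term for $s$. In both cases,
$$3q\le P+q\qquad\text{and}\qquad 4c_e<P+c_e+q .$$
The first inequality gives $q\le P/2$, and the second then gives $c_e<P/2$.

In particular $P>0$, so $J\neq\emptyset$. The node $u\in T$ reaches all of $J$ in $(V,F')$ and $o(u)\notin J$, so $(F',J)$ is an augmentation. For $t\in J$ we have $\varphi_t(v)>0$, so a cheapest path from $N_v$ to $t$ costs exactly $\lambda-\varphi_t(v)$. Therefore
$$c(F')\ \le\ c_e+q+\lambda|J|-P\ <\ \lambda|J| .$$
◀

All three steps take polynomial time for rational data, Step 2 by Lemma 4. This completes the proof of Theorem 3, and with it the proof of Theorem 1.
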